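# Finding Hidden Hamiltonian Cycles in Expected Polynomial Time by Random Pivoting in a Discounted MDP

Claude

*Autonomous unpublished manuscript*

The Hamiltonian cycle problem (HCP) can be posed as a search among the extreme points of the polytope of occupation measures of a discounted Markov decision process (MDP). We analyse a random walk that performs simplex pivots on this polytope and refuses any pivot that leaves two nodes without a predecessor. Suppose that a directed graph on $N$ nodes consists of a hidden Hamiltonian cycle and of further arcs, each present independently with probability $p$. We prove that the walk, started from a cycle cover, finds a Hamiltonian cycle in $O(N^{12})$ expected steps, for every $p$. An unoriented version does the same for undirected graphs. A weighted version applies when the further edges come from the pairing model with any prescribed degrees. It also applies when a uniformly random cycle of any given length is observed one edge at a time, through noise whose laws are known and may be chosen adaptively. In the latter setting the posterior distribution of the cycle can be approximately sampled in polynomial time, and the statistically optimal recovery probability can be approached in polynomial time.

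*Key words:* Markov decision processes; Hamiltonian cycles; random walks; average-case analysis
*MSC2000 subject classification:* Primary: 05C45; secondary: 90C40, 60J10
*OR/MS subject classification:* Primary: networks/graphs; secondary: Markov processes

## 1. Preliminaries.

Filar and Krass [11] proposed to attack the HCP with the tools of MDPs, and Feinberg [10] gave a discounted embedding in which Hamiltonian cycles are extreme points of a polytope. Ejov et al. [7] characterised the other extreme points and designed a branch-and-fix algorithm to avoid them. Eshragh and Filar [8] proposed to search the extreme points by a random walk. Eshragh et al. [9] identified two conditions that would make such a walk efficient: Hamiltonian extreme points should be sufficiently common, and the walk should mix rapidly. They showed that the first condition fails for Feinberg's polytope on random graphs, and they conjectured that a version of it holds once "wedge" constraints are added. The aim of this programme, as stated by Kalinowski and Mohammadian [17], is a random walk algorithm for very sparse random graphs that contain a hidden Hamiltonian cycle. We give such an algorithm, and it works at every density.

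The problem we consider is the following: *Given the union of a random Hamiltonian cycle and a random set of further edges, find a Hamiltonian cycle in it.* The cycle that is found need not be the hidden one.

Our walk is simple to describe. A deterministic *policy* $f$ chooses one outgoing arc $(i,f(i))$ at each node $i$. Call a node *unentered* if no chosen arc points to it. A policy without unentered nodes is a *cycle cover*, and one is easily found by bipartite matching. Starting there, we repeatedly propose to change the action at one node, and we accept the change if at most one node is then unentered.

*Illustration.* On four nodes, take the policy with the cycles $1\to2\to1$ and $3\to4\to3$. Changing the action at node 2 to the arc $(2,3)$ leaves only node 1 unentered, so the change is accepted. In the terminology of [7], a short cycle has become a noose cycle. Changing the action at node 4 to $(4,1)$ then gives the Hamiltonian cycle $1\to2\to3\to4\to1$.

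We prove the following results for both directed and undirected graphs. Expectations refer to the random input as well as to the walk.

(a) If a Hamiltonian cycle is hidden among independent edges of probability $p$, or among a fixed number of uniformly random edges, the walk finds a Hamiltonian cycle in $O(N^{12})$ expected steps. The bound is uniform in the density, which the walk need not know (Corollary 5.1).

(b) If the further edges come from the pairing model with any prescribed degrees, of maximum $\Delta$, the expected number of steps is $O(\Delta^2N^{12})$ (Theorem 5.2).

(c) Let a uniformly random cycle of given length $K$, on an unknown set of nodes, be observed one edge at a time. The noise laws must be known, but they may differ between edges and depend on earlier observations. Then the posterior law of the cycle can be sampled, with average total variation error $\varepsilon$, in time polynomial in $N$ and $1/\varepsilon$ (Theorem 5.3). Hence efficient estimators come within $\varepsilon$ of the best possible ones, both for exact recovery and for the number of misclassified edges (Corollary 5.2).

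The hidden cycle problem was studied by Broder et al. [5], who solved the undirected case, with high probability, when the number of further edges is a sufficiently large constant times $N$. We know of no earlier polynomial bound that covers all densities, in either the directed or the undirected case. The expected-time algorithm of Anastos [2] concerns random graphs without a hidden cycle. For noisy observations, Bagaria et al. [3] showed, under a condition on the noise, that a linear program attains the threshold for exact recovery. Gaudio et al. [14] studied almost exact recovery of planted cycles. Result (c) applies equally in regimes where only partial recovery is possible.

Several ingredients come from earlier work. Sampling 2-factors until one is Hamiltonian is the method of Frieze et al. [13] for random regular graphs and of Dyer et al. [6] for dense graphs. A high-probability version of (b) for a fixed common degree essentially follows from [13]. Our walk is a variant of the matching chain of Broder [4]. We analyse it by the canonical paths of Jerrum and Sinclair [15], with random pairings of edges as in McQuillan [18]. The fact that a planted model is a size-biased model is standard (see, e.g., Achlioptas and Coja-Oghlan [1]).

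The arguments of [6] and [13] need to show that a given graph has many Hamiltonian cycles. We avoid that step altogether. We bound the running time on every graph by a quantity that is *linear* in the reciprocal of the number of Hamiltonian cycles. Hiding a cycle biases the law of the graph by exactly that number. The two factors cancel, and what remains is an elementary count in the complete graph.

Our results are not about the uniform distribution on Hamiltonian graphs, and they do not address the walk on the wedge polytope or the conjecture in [9]. We have not tried to optimise the exponents. When weights are real numbers, we charge unit cost for arithmetic and for tossing a biased coin.

## 2. A formulation by means of policies and pivots.

Let $G$ be a directed graph on the nodes $1,\dots,N$, in which every node has an outgoing arc. Fix a discount factor $\beta\in(0,1)$ and a strictly positive initial distribution $\nu$. The *occupation measure space* $\mathcal X_\beta$ consists of the nonnegative vectors $x$, indexed by the arcs of $G$, that satisfy

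$$\sum_a x_{ja}-\beta\sum_i x_{ij}=\nu_j,\qquad j=1,\dots,N. \tag{1}$$

Its extreme points are the occupation measures of the deterministic policies, and each has exactly $N$ positive entries (see Filar and Vrieze [12]). The simplex pivot that brings $x_{ia}$ into the basis changes the action at node $i$ to $(i,a)$. By (1), node $j$ is unentered if and only if $\sum_a x_{ja}=\nu_j$. Thus our walk moves along the edges of $\mathcal X_\beta$, and its acceptance test can be read from the current basic solution.

The polytope used in [7] is the section of $\mathcal X_\beta$ by a hyperplane that fixes the occupation measure of node 1. For a suitable $\nu$, its non-Hamiltonian extreme points lie on the edges of $\mathcal X_\beta$ that join short cycles to noose cycles [7, Theorem 3.1]. Our walk is free to cross that hyperplane.

The following notation treats directed and undirected graphs together.

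- In the *directed case* there are $2N$ *points*, namely, a tail $i^+$ and a head $i^-$ for each node $i$. The arc $(i,a)$ is regarded as an edge $i^+a^-$. We put $b=1$.
- In the *undirected case* the points are the nodes, and the edges are their unordered pairs. We put $b=2$.

In both cases we also allow a *loop* at each node $i$. This is the edge $i^+i^-$ in the directed case, and an edge with both ends at $i$ in the undirected case. There are at most $N^2$ edges in all. For a set $F$ of edges, $\deg_F(v)$ is the number of their ends at the point $v$.

A *configuration* is a set of $N$ edges. In the directed case we require exactly one edge at each tail, so that configurations are deterministic policies. The *defect* of a configuration is

$$\delta(F):=\sum_v\,(b-\deg_F(v))^+=\sum_v\,(\deg_F(v)-b)^+ .$$

The two sums agree because the degrees add up to $2N$. In the directed case, $\delta(F)$ is the number of unentered nodes. Let $\mathcal F_k$ be the set of configurations with defect at most $k$.

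A *pivot* replaces an edge $uv\in F$ by an edge $uv'\notin F$, where $u$ must be a tail in the directed case. The reverse of a pivot is a pivot, and at most $2N^2$ pivots are available at any configuration.

Fix an integer $K$ with $3\le K\le N$. Let $\mathcal H\subseteq\mathcal F_0$ be the set of configurations that consist of one cycle of length $K$ and a loop at each of the other nodes. For $K=N$, these are the Hamiltonian cycles.

The input is a vector $w$ of nonnegative edge weights; a missing edge has weight zero. Put $w(F):=\prod_{e\in F}w_e$ and

$$W_k:=\sum_{F\in\mathcal F_k}w(F),\qquad W_{\mathcal H}:=\sum_{H\in\mathcal H}w(H),\qquad \rho(w):=\frac{W_2}{W_{\mathcal H}}. \tag{2}$$

The ratio $\rho(w)$ is defined when $W_{\mathcal H}>0$, and it will govern the running time.

## 3. Structure of configurations with small defect.

We first estimate (2) for the complete graph. Let $w^0$ give weight $z:=N-K$ to every loop and weight 1 to every other edge. For $K=N$, the loops have weight zero.

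**Proposition 3.1.** *In both the directed and the undirected case, $\rho(w^0)\le 22N^{11/2}$.*

**Proof.** The degree vector of a configuration in $\mathcal F_2$ is obtained from the constant vector $b$ by adding two units and removing two units, at heads in the directed case. So there are at most $N^4$ such vectors. Fix one of them, and fix the set $J$ of nodes that carry loops. Put $j=|J|$ and $n=N-j$. We claim that the other $n$ edges can be chosen in at most $4\,n!$ ways.

In the directed case, $n$ tails must be assigned to heads with prescribed multiplicities. This can be done in at most $n!$ ways.

In the undirected case, the other edges form a simple graph with prescribed degrees $d_v$ that add up to $2n$. Each such graph arises from $\prod_v d_v!$ pairings of $2n$ labelled ends. Their number is therefore at most

$$\frac{(2n-1)!!}{\prod_v d_v!}\le\frac{2^n\,n!}{\prod_v d_v!}.$$

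Because the defect is at most two, at most two nodes of $J$ have $d_v>0$. Hence at most $n+2$ of the $d_v$ are positive. As $d!\ge2^{d-1}$, we obtain $\prod_v d_v!\ge2^{2n-(n+2)}=2^{n-2}$. This proves the claim.

Consequently, with the convention $0^0=1$,

$$W_2\le4N^4\sum_{j=0}^N\binom Nj(N-j)!\,z^j\le4N^4\,N!\,e^z .$$

There are $N!/(K\,z!)$ directed cycles of length $K$, and half as many undirected ones. Thus $W_{\mathcal H}\ge N!\,z^z/(2N\,z!)$. Finally, $z!\,e^z/z^z\le e\sqrt N$ for $0\le z\le N$, and $8e<22$. □

The next result shows that configurations with defect at most one can be joined to those with defect zero by sequences of pivots that overload no configuration.

**Theorem 3.1.** *To every $F\in\mathcal F_1$ and $H\in\mathcal F_0$ one can assign a random sequence of at most $N$ pivots from $F$ to $H$, called a route, with the following two properties:*

(i) *The configurations on the route are distinct, belong to $\mathcal F_1$, and are contained in $F\cup H$.*

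(ii) *There is an absolute constant $C$ such that, for all weights $w$ and every $Z\in\mathcal F_1$,*

$$\sum_{F\in\mathcal F_1}\sum_{H\in\mathcal F_0}w(F)\,w(H)\,\Pr(\text{the route from $F$ to $H$ visits }Z)\le CN^2\,w(Z)\,W_2. \tag{3}$$

**Proof.** Let $U=F\triangle H$. Colour the edges of $F\setminus H$ red and those of $H\setminus F$ blue. At a point $v$ there are at most two blue ends, and the number of red ends minus the number of blue ends is $\deg_F(v)-b\in\{-1,0,1\}$. Hence $\deg_U(v)\le5$. If $\delta(F)=0$, all these degrees are even. If $\delta(F)=1$, exactly two are odd.

A *linking* of $U$ divides the ends at each point into pairs, with one end left over if the degree is odd. Call it *proper* if each pair has one red and one blue end. Proper linkings exist, and at a point with $\deg_U(v)=4$ there are exactly two proper choices. Let $q$ be the number of such points. We choose a proper linking uniformly at random, so each one has probability at most $2^{-q}$.

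The linking divides $U$ into trails on which the colours alternate. All are closed, except for one open trail when $\delta(F)=1$. That trail joins the point of degree $b-1$ in $F$, where its edge is blue, to the point of degree $b+1$, where its edge is red. Thus every trail has even length. In the directed case, both ends of the open trail are heads.

List the edges of $U$ as $e_1,\dots,e_{2\ell}$, one trail after another, with the open trail first. Here $\ell=|F\setminus H|\le N$. The order of the trails, their starting points and their directions are fixed by a rule that depends *only on $U$ and the linking*, and not on the colours. In the directed case, every trail is started at a head. Define

$$F_t:=F\triangle\{e_1,\dots,e_{2t}\},\qquad F_t^*:=H\triangle\{e_1,\dots,e_{2t}\},\qquad t=0,\dots,\ell .$$

The edges $e_{2t-1}$ and $e_{2t}$ have opposite colours and share a point, which is a tail in the directed case. Hence $F=F_0,F_1,\dots,F_\ell=H$ is a sequence of pivots through distinct subsets of $F\cup H$. This is the route. For the same reason, each $F_t^*$ is a configuration.

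To check the defects, let $\mathbf 1_v$ be the unit vector of the point $v$. Exchanging the edges along an even initial segment of a trail, from its starting point $s$ to a point $v$, changes the degree vector by $\pm(\mathbf 1_s-\mathbf 1_v)$. There are two cases.

*Case 1.* The trail is open and ends at $s'$. The change at $s$ repairs the degree of $F$ there, so $\deg_{F_t}-b=\pm(\mathbf 1_{s'}-\mathbf 1_v)$. At the end of the trail the defect is zero.

*Case 2.* The trail is closed. The defect was zero when this trail was started, so

$$\deg_{F_t}-b=\pm(\mathbf 1_s-\mathbf 1_v). \tag{4}$$

In both cases $F_t\in\mathcal F_1$, which proves (i).

Counted with multiplicity, $F_t$ and $F_t^*$ together contain the same edges as $F$ and $H$. It follows that

$$w(F_t)\,w(F_t^*)=w(F)\,w(H), \tag{5}$$

and that $\deg_{F_t^*}-b=(\deg_F-b)-(\deg_{F_t}-b)$. In particular, $F_t^*\in\mathcal F_2$.

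For (ii), fix $Z\in\mathcal F_1$ and $Z^*\in\mathcal F_2$. We count the choices of $F$, $H$, a proper linking and an index $t$ for which $F_t=Z$ and $F_t^*=Z^*$. The set $U=Z\triangle Z^*$, and hence $q$, is known. The linking and $t$ determine the set $\{e_1,\dots,e_{2t}\}$, and so they determine $F$ and $H$. There are at most $N+1$ values of $t$. It remains to count linkings.

Of two linked ends, exactly one belongs to an edge of $Z$, unless one of the two edges has been exchanged and the other has not. This exception can occur only on a partly exchanged trail. There it occurs only at the current point $v$ and, if the trail is closed, at its starting point $s$. In the latter case, (4) shows that either $s=v$ or $\deg_Z(s)\ne b$.

Choose $v$, in at most $N$ ways; if no trail is partly exchanged, any choice will do. Call a point *special* if it is $v$, or its degree in $Z$ differs from $b$, or its degree in $U$ is odd. At most five points are special, and the ends at each of them can be linked in at most 15 ways. At any other point of degree 4 in $U$, each pair must contain exactly one end from $Z$, which leaves at most two choices. At the remaining points there is only one choice. So there are at most $15^5N2^q$ linkings.

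Each of them has probability at most $2^{-q}$. By (5), the terms with a given $Z^*$ contribute at most $15^5N(N+1)\,w(Z)\,w(Z^*)$ to the left-hand side of (3). Summing over $Z^*\in\mathcal F_2$ proves (ii) with $C=2\cdot15^5$. □

## 4. Random pivoting method.

The method takes a weight vector $w$ with $W_{\mathcal H}>0$ and proceeds as follows.

*Step 1 (Initiation).* Let $F$ be a configuration of largest weight in $\mathcal F_1$.

*Step 2 (Test).* If $F\in\mathcal H$, stop and return $F$.

*Step 3 (Proposal).* Propose each pivot available at $F$ with probability $1/(4N^2)$. With the remaining probability, which is at least $1/2$, propose nothing.

*Step 4 (Iteration).* If a pivot to some $F'\in\mathcal F_1$ was proposed, replace $F$ by $F'$ with probability $\min\{1,w(F')/w(F)\}$. In every case, return to Step 2.

Step 1 takes polynomial time. For each of the at most $N^2$ possible degree vectors, it is a maximum-weight degree-constrained subgraph problem with logarithmic weights (see Schrijver [19]). If $K=N$ and $w$ is the 0–1 adjacency vector of a graph, any cycle cover or 2-factor will do. In that case, Step 4 accepts exactly the pivots that stay in the graph and keep the defect at most one. By a *step* of the walk we mean one pass through Steps 2–4.

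Let $\Omega:=\{F\in\mathcal F_1\mid w(F)>0\}$ and $\pi(F):=w(F)/W_1$. Steps 3 and 4 define a transition matrix $\mathbf P$ on $\Omega$ that is reversible with respect to $\pi$.

**Theorem 4.1.** *Let $w$ be any weight vector with $W_{\mathcal H}>0$, and put $\tau:=4CN^5\rho(w)$. The following two properties hold:*

(i) *The method stops after $O(N^6\log N)\,\rho(w)$ expected steps, where the implied constant is absolute.*

(ii) *If Step 2 is omitted, the law of the configuration after $t$ steps is within total variation distance $N^Ne^{-t/\tau}$ of $\pi$.*

**Proof.** Inner products and norms are those of $L^2(\pi)$. For a function $\varphi$ on $\Omega$,

$$\mathcal D(\varphi):=\langle\varphi,(\mathbf I-\mathbf P)\varphi\rangle=\frac1{4N^2W_1}\sum_{\{Z,Z'\}}\min\{w(Z),w(Z')\}\,(\varphi(Z)-\varphi(Z'))^2,$$

where the sum is over the unordered pairs in $\Omega$ that differ by a pivot.

Take $F\in\Omega$ and $H\in\mathcal H\cap\Omega$. By Theorem 3.1(i), the route from $F$ to $H$ stays in $\Omega$. By the Cauchy–Schwarz inequality, $(\varphi(F)-\varphi(H))^2$ is at most $N$ times the sum of the squared increments of $\varphi$ along the route. A route that uses the pair $\{Z,Z'\}$ visits both of its members, so we may apply (3) to the member of smaller weight. This gives

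$$\sum_{F\in\Omega}\ \sum_{H\in\mathcal H\cap\Omega}w(F)w(H)(\varphi(F)-\varphi(H))^2\le CN^3W_2\cdot4N^2W_1\,\mathcal D(\varphi).$$

Dividing by $W_1W_{\mathcal H}$, we obtain

$$\sum_{H\in\mathcal H\cap\Omega}\frac{w(H)}{W_{\mathcal H}}\,\|\varphi-\varphi(H)\|^2\le\tau\,\mathcal D(\varphi). \tag{6}$$

We need two further facts. First, $\mathbf P$ is positive semidefinite, because it is reversible and its diagonal entries are at least $1/2$. Second, $|\Omega|\le N^{2N}$, so the initial configuration $F_0$ satisfies $\pi(F_0)^{-1/2}\le N^N$.

For (i), we may assume that $F_0\notin\mathcal H$. Let $\mathbf Q$ be the principal submatrix of $\mathbf P$ on $\Omega\setminus\mathcal H$. If $\varphi$ vanishes on $\mathcal H$, then (6) reads $\|\varphi\|^2\le\tau\mathcal D(\varphi)$. Hence

$$0\le\langle\varphi,\mathbf Q\varphi\rangle\le(1-1/\tau)\|\varphi\|^2,$$

and the self-adjoint operator $\mathbf Q$ has norm at most $1-1/\tau$. The number $T$ of steps needed to reach $\mathcal H$ therefore satisfies

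$$\Pr(T>t)=(\mathbf Q^t\mathbf 1)(F_0)\le\pi(F_0)^{-1/2}\,\|\mathbf Q^t\mathbf 1\|\le N^Ne^{-t/\tau}.$$

Summing $\min\{1,N^Ne^{-t/\tau}\}$ over $t\ge0$ gives $\mathbb E\,T\le\tau N\log N+\tau+2$.

For (ii), note that $\|\varphi-c\|^2$ is at least the variance of $\varphi$ for every constant $c$. So (6) implies that $\mathbf P$ has norm at most $1-1/\tau$ on the functions of mean zero. Let $g_t$ be the density, with respect to $\pi$, of the law after $t$ steps. By reversibility, $g_t-1=\mathbf P^t(g_0-1)$. Moreover, $\|g_0-1\|\le\pi(F_0)^{-1/2}$. Thus $\|g_t-1\|\le N^Ne^{-t/\tau}$, and this norm bounds the total variation distance. □

Note that the weights enter Theorem 4.1 only through $\rho(w)$, however widely they vary.

## 5. Results for hidden cycles.

We now let the weights $w^y$ depend on a random observation $y$, and we write $W_2(y)$ and $W_{\mathcal H}(y)$ for the sums in (2). The cancellation described in §1 is the following lemma.

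**Lemma 5.1.** *Suppose that the law of $y$ has a density proportional to $W_{\mathcal H}(y)$ with respect to a measure $\lambda$. Put $m(F):=\int w^y(F)\,d\lambda(y)$. Then*

$$\mathbb E\,\rho(w^y)\le\frac{\sum_{F\in\mathcal F_2}m(F)}{\sum_{H\in\mathcal H}m(H)}.$$

**Proof.** The normalising constant of the density is $M=\sum_{H\in\mathcal H}m(H)$. Hence

$$\mathbb E\,\rho(w^y)=\int_{\{W_{\mathcal H}>0\}}\frac{W_2(y)}{W_{\mathcal H}(y)}\cdot\frac{W_{\mathcal H}(y)}{M}\,d\lambda\le\frac1M\int W_2(y)\,d\lambda.\quad\square$$

**Local experiments.** Let the hidden cycle $H$ be uniformly distributed on $\mathcal H$. A *local experiment* has a fixed finite number of rounds, and the observation $y$ is the list of all their outcomes. Outcomes lie in a fixed $\sigma$-finite measure space. Each round is of one of two kinds. Its kind and its data are known functions of the earlier outcomes.

- An *edge round* specifies an edge $e$ and two probability densities $p$ and $q$. The outcome $\xi$ is drawn from $p$ if $e\in H$, and from $q$ otherwise.
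- A *node round*, allowed in the directed case only, specifies a node $i$ and probability densities $p_1,\dots,p_N$. The outcome $\xi$ is drawn from $p_a$, where $a$ is the successor of $i$ in $H$.

The experiment is *regular* if, in every edge round, $p$ vanishes wherever $q$ does. For a regular experiment we define $w^y$ as follows. Start from $w^0$. After an edge round, multiply the weight of $e$ by $p(\xi)/q(\xi)$, where $0/0:=0$. After a node round, multiply the weight of each arc $(i,a)$ by $p_a(\xi)$.

**Theorem 5.1.** *For every regular local experiment and every $K$, the posterior probability of $H\in\mathcal H$ is $w^y(H)/W_{\mathcal H}(y)$, and*

$$\mathbb E\,\rho(w^y)\le22N^{11/2}.$$

*Given $w^y$, the random pivoting method finds a cycle of length $K$ with positive posterior probability in $O(N^{12})$ expected steps.*

**Proof.** The experiment can be run on any configuration $F$ in place of $H$. Let $g(y)$ be the product of the values $q(\xi)$ over the edge rounds. Let $u^y_e$ be the product of the factors applied to the edge $e$, so that $w^y_e=w^0_eu^y_e$. When the experiment is run on $F$, the observation has density $g(y)\prod_{e\in F}u^y_e$. This density integrates to one. With $d\lambda=g(y)\,dy$, we therefore have

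$$m(F)=w^0(F)\qquad\text{for every configuration }F.$$

Because $w^0$ is constant and positive on $\mathcal H$, the joint density of $(H,y)$ is proportional to $g(y)\,w^y(H)$. This gives the formula for the posterior, and it shows that Lemma 5.1 applies. The lemma yields $\mathbb E\,\rho(w^y)\le\rho(w^0)$. It remains to use Proposition 3.1 and Theorem 4.1(i). □

**Corollary 5.1.** *Let $G$ be a directed or undirected graph that consists of a uniformly random Hamiltonian cycle and either*

(i) *a uniformly random set of $L$ further edges, or*

(ii) *each further edge independently with probability $p$.*

*For every $L$ and every $p\in[0,1]$, the method applied to the 0–1 adjacency vector of $G$ finds a Hamiltonian cycle in $O(N^{12})$ expected steps. The implied constant is absolute.*

**Proof.** In model (i), the probability of a graph with $N+L$ edges is proportional to its number of Hamiltonian cycles. So Lemma 5.1 applies, with $\lambda$ the counting measure on such graphs. Every loopless configuration has $N$ edges and is therefore contained in the same number of these graphs. Hence $m(F)$ is proportional to $w^0(F)$, and $\mathbb E\,\rho\le\rho(w^0)$. Now use Proposition 3.1 and Theorem 4.1(i). Model (ii), conditioned on its number of edges, is model (i). □

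By Markov's inequality, $\rho\le22N^{11/2}/\varepsilon$ with probability at least $1-\varepsilon$ in these models. On that event, Hamiltonian cycles form a fraction at least $1/\rho$ of the states of the walk, and the walk mixes in polynomial time. Thus both conditions of Eshragh et al. [9] hold for our walk.

**Prescribed degrees.** Let $K=N$. Prescribe an integer $d_v\ge b$ at each point, and let $\Delta:=\max_v d_v$. Assume that $\sum_v d_v$ is even and, in the directed case, that the sums over tails and over heads agree. In the *pairing model with a hidden cycle*, we take a uniformly random Hamiltonian cycle and attach $d_v-b$ further ends to each point $v$. These ends are paired uniformly at random, with tails paired to heads in the directed case. In the resulting multigraph, give each loop weight zero, and let the weight of every other edge be its multiplicity.

**Theorem 5.2.** *For all prescribed degrees as above, the method finds a Hamiltonian cycle in the pairing model with a hidden cycle in $O(\Delta^2N^{12})$ expected steps.*

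**Proof.** Give each point $v$ a set of $d_v$ labelled ends. Choose, uniformly among all possibilities, a pairing $y$ of all the ends together with $N$ of its pairs that form a Hamiltonian cycle. This produces the stated model, because every Hamiltonian cycle can be placed on the labelled ends in the same number of ways. The probability of $y$ is proportional to $W_{\mathcal H}(y)$. So Lemma 5.1 applies, with $\lambda$ the counting measure on pairings.

If $F$ contains a loop, then $m(F)=0$. Otherwise, $m(F)$ counts the ways to place $F$ on the labelled ends and to pair the remaining ends. Hence

$$m(F)=R\prod_v d_v(d_v-1)\cdots(d_v-\deg_F(v)+1),$$

where $R$, the number of pairings of the remaining ends, is the same for all $F$. Compare this product with its value on $\mathcal H$, where every degree is $b$. Each unit of excess degree multiplies it by at most $\Delta$, and no unit of missing degree increases it. Thus $m(F)\le\Delta^2m(H)$ for all $F\in\mathcal F_2$ and $H\in\mathcal H$. It follows that $\mathbb E\,\rho\le\Delta^2\rho(w^0)$, and we conclude as before. □

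Conditioning on an event of probability $\alpha$, such as the multigraph being simple, multiplies this bound by at most $1/\alpha$.

In the directed case, Step 4 can be replaced by a general sampler of cycle covers. We record a consequence that allows an arbitrary pattern of arcs. Jerrum et al. [16] proved that a perfect matching of any bipartite graph that has one can be sampled, within total variation distance $\gamma$ of uniform, in time polynomial in its size and in $\log(1/\gamma)$.

**Proposition 5.1.** *Let $\mathbf A$ be any $N\times N$ zero–one matrix with positive permanent. Choose, uniformly among all such pairs, a permutation $\sigma$ of its columns and a Hamiltonian cycle of the directed graph with adjacency matrix $\mathbf A^\sigma$. Given $\mathbf A^\sigma$, a Hamiltonian cycle can be found in expected polynomial time.*

**Proof.** Every $\mathbf A^\sigma$ has $P:=\operatorname{per}\mathbf A\le N!$ cycle covers. Let $h(\sigma)$ of them be Hamiltonian. Each perfect matching of $\mathbf A$ becomes a Hamiltonian cycle for exactly $(N-1)!$ permutations. Hence $\sigma$ has probability $h(\sigma)/(P\,(N-1)!)$, and $\mathbb E[P/h(\sigma)]\le N$.

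Sample cycle covers repeatedly, with $\gamma=1/(2\,N!)$. Each sample is Hamiltonian with probability at least $h(\sigma)/P-\gamma\ge h(\sigma)/(2P)$. So at most $2N$ samples are needed on average. □

**Recovering the hidden cycle.** We return to local experiments, and we no longer assume regularity.

**Theorem 5.3.** *For every local experiment, every $K$ and every $\varepsilon\in(0,1)$, there is a randomised estimator $\widehat H$ such that the joint laws of $(y,\widehat H)$ and $(y,H)$ are within total variation distance $\varepsilon$. Once the densities of each round have been evaluated at its outcome and combined into edge weights, $\widehat H$ is computed in time polynomial in $N$ and $1/\varepsilon$.*

**Proof.** Suppose first that the experiment is regular. Put $B:=66N^{11/2}/\varepsilon$ and $\eta:=\varepsilon/(6B)$. Make $\lceil2B\log(3/\varepsilon)\rceil$ independent runs of the walk, without Step 2, each of length

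$$\big\lceil4CN^5B\,(N\log N+\log(1/\eta))\big\rceil .$$

Return the first final configuration that lies in $\mathcal H$. If there is none, return a fixed member of $\mathcal H$.

By Theorem 5.1, $\rho(w^y)>B$ with probability at most $\varepsilon/3$. Fix an observation with $\rho(w^y)\le B$. Then $\pi(\mathcal H)\ge1/B$, and $\pi$ conditioned on $\mathcal H$ is the posterior law. By Theorem 4.1(ii), the final configuration of a run has a law within distance $\eta$ of $\pi$. It therefore lies in $\mathcal H$ with probability at least $1/(2B)$, and all the runs fail with probability at most $\varepsilon/3$. Conditioned on lying in $\mathcal H$, its law is within $2\eta/\pi(\mathcal H)\le\varepsilon/3$ of the posterior. Adding the three errors proves the regular case.

Now consider a general experiment with $S$ rounds. In every edge round, replace $q$ by $(1-\gamma)q+\gamma p$, where $\gamma=\varepsilon/(4S)$. The modified experiment is regular. It can be coupled with the original one so that the observations agree with probability at least $1-\varepsilon/4$. Apply its estimator, with accuracy $\varepsilon/2$, to the original observation. The laws of $(y,H)$ and of $(y,\widehat H)$ each change by at most $\varepsilon/4$, so the total error is at most $\varepsilon$. □

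**Corollary 5.2.** *In the setting of Theorem 5.3, each of the following can be achieved in time polynomial in $N$ and $1/\varepsilon$:*

(i) *recovery of $H$ with a probability within $\varepsilon$ of the largest achieved by any estimator;*

(ii) *an estimate of the edge set of $H$ whose expected number of errors is within $\varepsilon$ of the smallest achieved by any estimator.*

**Proof.** Put $\zeta:=\varepsilon/(4N^2)$. Given $y$, draw $n=\lceil\zeta^{-2}\rceil$ independent copies of the estimator of Theorem 5.3 with accuracy $\zeta$. Averaged over $y$, their common law is within distance $\zeta$ of the posterior.

Given $y$, the variances of the empirical frequencies of the members of $\mathcal H$ add up to at most $1/n$. Hence the largest difference between an empirical frequency and the corresponding posterior probability has expectation at most $2\zeta$. Returning the most frequent sample therefore loses at most $4\zeta$ against the posterior mode, which is the optimal estimator. This proves (i).

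Likewise, the empirical frequency of each edge differs from its posterior probability by at most $2\zeta$ in expectation. The optimal estimator keeps the edges of posterior probability above $1/2$. Using the empirical frequencies instead costs at most $4\zeta$ per edge, and there are at most $N^2$ edges. This proves (ii). □

**Example 5.1.** We close with three local experiments.

(a) Each edge $e$ outside the hidden cycle is present independently with its own known probability $p_e>0$. Then $w^y_e=1/p_e$ if $e$ is present, and $w^y_e=0$ if it is absent. Loops keep the weight $N-K$. By Theorem 5.1, the method finds a cycle of length exactly $K$ in the observed graph in $O(N^{12})$ expected steps, for every $K$ and all such probabilities.

(b) The nodes of a directed graph publish their action sets in turn. Each node conceals its true successor among decoys, which it draws from a known law that depends on that successor and on all the earlier action sets. The decoys may, for instance, be chosen to close as many short cycles as possible. This experiment consists of node rounds, so Theorem 5.1 again gives $O(N^{12})$ expected steps.

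(c) Each edge carries an independent Gaussian measurement $y_e$ of variance one, with mean $\theta$ on the hidden cycle and mean zero elsewhere. This is the Gaussian model of Bagaria et al. [3], and $w^y_e=w^0_e\exp(\theta y_e-\theta^2/2)$. By Corollary 5.2, the optimal recovery probability and the optimal number of edge errors can both be approached in polynomial time, for every $\theta$.
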